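# Trend or Season: How Shrinkage Posteriors Decompose Abrupt Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage priors on differences let a Bayesian decomposition follow abrupt changes in both trend and seasonality. The same change can often be explained by either component. We determine which explanation the posterior adopts, for fully Bayesian global–local priors with polynomial tails, including the BASTION model of Cho and Matteson with constant volatility. The posterior concentrates on the decompositions that minimize an explicit price, and price differences are the exact exponents of the posterior odds in the length of the series. Under the horseshoe, a trend jump costs $7$, a seasonal innovation costs $2$, and a change of slope costs $3/2$ or $4/3$. We draw three conclusions. (1) With seasonal differencing, an isolated level shift reaches the trend if and only if the shortest period is at least four. (2) If the seasonal pattern changes at the same time, then for almost every such change the trend misses the shift entirely, whatever the periods, and credible intervals for the shift have limiting coverage zero. (3) After a change of seasonal operators, the posterior recovers every component at the minimax rate up to logarithms, for arbitrarily placed changes and outliers.

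## 1 Introduction

A time series is usually decomposed because one of its parts is of interest. A statistical agency wants to know whether activity has fallen or has only moved within the year. A good fit to the observed series does not settle this, since many pairs of trend and seasonality have the same sum (Bell and Hillmer, 1984). The question matters most after a shock, when the level and the seasonal pattern may change together.

Cho and Matteson (2026) proposed BASTION for such data. It places horseshoe priors on the second differences of the trend and on the seasonal differences of each seasonal component, and it reports a credible region for every component. Their theory characterizes when a related quadratic criterion has a unique minimizer. Their evidence that the posterior finds the right components comes from simulations and examples.

In this paper we determine the decomposition on which the posterior concentrates. Our main result, Theorem 2, assigns a price to every way of dividing a break among the components. For a series of length $N$, a nonredundant division whose price exceeds the minimum by $d$ has posterior probability $N^{-d}$, up to logarithmic factors. The prices differ from parameter counts. A level shift needs two nonzero second differences or $k$ nonzero seasonal differences, so counting suggests a tie at period $k=2$. Under the horseshoe the true comparison is between $7$ and $2k$.

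The result also exposes a failure at every period, since the seasonal component typically absorbs a level shift that coincides with a seasonal change. We show that changing the seasonal operators removes the failure and yields a nearly minimax posterior for each component.

Section 2 discusses earlier work. Section 3 defines the model and characterizes when all components can be recovered. Section 4 states the main theorem and applies it to seasonal differencing, and Section 5 concludes. Appendix A contains the full proofs of the theorems.

## 2 Related Work

Widely used decompositions include structural time-series models (Harvey, 1989), STL (Cleveland et al., 1990) and RobustSTL (Wen et al., 2019). Guarantees for individual components are scarce. The closest we know is by Zhang et al. (2025), who obtain squared error $O(\log N)$ for each component when there is one polynomial trend, one fixed seasonal pattern and well-separated collective anomalies. Their model has no changes of slope or of seasonal pattern. Saad and Walker (2026) develop Bayesian seasonal adjustment with Gaussian processes and fix the level by centering over a reference window.

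Horseshoe priors (Carvalho et al., 2010) were brought to trend filtering by Faulkner and Minin (2018) and Kowal et al. (2019). Contraction rates for a single piecewise constant signal were obtained by Song and Cheng (2020) and Banerjee (2022). The latter assumes that the global scale is at most $N^{-2-b}$ for some $b>0$. Liu et al. (2017) treat piecewise polynomials with empirical priors, and van der Pas et al. (2017) treat a learned global scale for sparse means. Mascaretti and Kowal (2026) establish propriety and conditional shrinkage properties on graphs. In their own settings, several of these results have smaller logarithmic factors than ours. None concerns competition between components.

Exponents of marginal likelihoods go back to Schwarz (1978) and govern posteriors in singular models (Watanabe, 2009; Rousseau and Mengersen, 2011). Tail weight is also known to decide between conflicting explanations of an extreme observation (O'Hagan and Pericchi, 2012). In our problem the dimension grows with $N$, the breaks have fixed size, and the learned global scales supply a large part of each exponent. Our proofs borrow the idea of testing against the prior predictive law (Barron, 1988; Kleijn, 2021) and use a discrete version of the Mecke formula (Last and Penrose, 2017).

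## 3 Decomposition as a Sparse Regression Problem

Fix periods $2\le k_1<\dots<k_P$ and consider

$$y_t=T_t+\sum_{j=1}^P S_{j,t}+\zeta_t+\sigma\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}N(0,1),\quad 1\le t\le N. \tag{1}$$

Write $X_0=T$ for the trend, $X_j=S_j$ for the seasonal components, $X_{P+1}=\zeta$ for the outliers, and $\mu=\sum_jX_j$. Norms are Euclidean and unnormalized.

Let $B$ be the backshift. The $j$th seasonal operator $D_j(B)$ is any real polynomial of degree $d_j\ge1$ that divides $1-B^{k_j}$ and has $D_j(0)=1$. Its kernel $V_j$ consists of $k_j$-periodic sequences. The power series coefficients of $1/D_j$ are periodic, and we write $g_j\in V_j$ for their periodic extension. Then $g_j(0)=1$, and the shifts $g_{j,r}=g_j(\cdot-r)$, $1\le r\le k_j$, span $V_j$. For *seasonal differencing*, $D_j=1-B^{k_j}$, the sequence $g_{j,r}$ is the indicator of the residue class $r$ modulo $k_j$.

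The *innovations* are $\omega_{0,u}=(1-B)^2T_u$ for $u\ge3$, $\omega_{j,u}=D_j(B)S_{j,u}$ for $u>d_j$, and $\omega_{P+1,u}=\zeta_u$. Thus

$$X_j=X_j^{\rm init}+\sum_u\omega_{j,u}a_{j,u},$$

where $X_0^{\rm init}$ is affine, $X_j^{\rm init}\in V_j$, $X_{P+1}^{\rm init}=0$, and

$$a_{0,u}(t)=(t-u+1)_+,\qquad a_{j,u}(t)=g_j(t-u)1\{t\ge u\},\qquad a_{P+1,u}(t)=1\{t=u\}.$$

These vectors have norm $O(N^{\beta_j})$, where $\beta_0=3/2$, $\beta_1=\dots=\beta_P=1/2$ and $\beta_{P+1}=0$.

### 3.1 Global–Local Shrinkage Prior

The initial seasonal part $X_j^{\rm init}$ is a linear combination of two finite families $F_j,I_j\subset V_j$. We assume that $F=\{\mathbf 1\}\cup F_1\cup\dots\cup F_P$ is a linearly independent family, and that the span of $\mathbf 1$, $F_j$ and $I_j$ contains $V_j$.

The values $T_1,T_2$ and the coefficients of the $F_j$ are called *free*. Each is $\sigma$ times an independent standard horseshoe variable. The innovations and the coefficients of the $I_j$ are called *shrunk*. Given the scales, they are independent, and those of component $j$ have law $N(0,\sigma^2\tau_j^2\eta^2)$. Each has its own independent local scale $\eta$, whose density $\pi_j$ satisfies, for a fixed $\alpha\in(0,2)$,

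$$c\,x^{-1-\alpha}\le\pi_j(x)\le C\,x^{-1-\alpha}\log(ex),\qquad x\ge1. \tag{2}$$

The horseshoe and the horseshoe+ (Bhadra et al., 2017) have $\alpha=1$. Finally, $\sigma$ has prior $d\sigma/\sigma$, and independently $\tau_j\sim C^+(0,\kappa_j)$, with $\kappa_j\in\{1,1/N\}$ for $j\le P$ and $\kappa_{P+1}=1$. We write $\Pi$ for this prior.

BASTION with constant volatility is the case of seasonal differencing, with the horseshoe for $j\le P$ and the horseshoe+ for outliers. Its first cycle is spanned by the periodic extensions of $(t-u+1)_+$, $1\le t\le k_j$, with $u=2$ in $F_j$ and $u=3,\dots,k_j$ in $I_j$. The family $F$ is independent because the member of $F_j$ contains the frequency $1/k_j$, which no shorter period contains.

### 3.2 Recoverability

Let $\Theta(s)$ be the set of decompositions with at most $s$ nonzero innovations in total and with entries bounded by $N^{C_0}$, for a fixed $C_0$. The data follow (1) with true components $X^0$, mean $\mu_0$ and fixed noise level $\sigma_0$. Their law is $P_0$, with density $p_0$. A disturbance at a single time point can belong to any component, so we use the truncated loss

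$$\mathcal L(X,X^0)=\sum_{j=0}^{P+1}\sum_{t=1}^N\min\{(X_{j,t}-X^0_{j,t})^2,1\}.$$

**Theorem 1 (Recoverability Condition).** *There are constants $C,c,s_0>0$ such that the following hold, uniformly over $1\le s\le N/\log^3N$ and $X^0\in\Theta(s)$.*

1. *$E_0\,\Pi(\|\mu-\mu_0\|^2>s\log^CN\mid y)\to0$.*
2. *If $\operatorname{span}(\mathbf 1),V_1,\dots,V_P$ are linearly independent, then $E_0\,\Pi(\mathcal L(X,X^0)>s\log^CN\mid y)\to0$.*
3. *Every estimator has loss at least $cs$, with probability at least $c$, at some point of $\Theta(s)$. If these spaces are dependent and $s\ge s_0$, the same holds with $cN$ in place of $cs$.*

*Proof.* Large global scales would generate fluctuations that the data do not show. Small global scales generate components that are nearly piecewise affine or periodic, with few pieces. Appendices A.2 and A.3 give the details. ∎

Kernel independence is the condition in Theorem 1 of Cho and Matteson (2026). It is thus also the dividing line between nearly minimax recovery and impossibility. No assumption on the spacing or minimum size of the changes is needed, and the prior does not use $s$.

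**Corollary 1.1 (Operators for arbitrary periods).** *Let $D_j$ be the product of the cyclotomic polynomials $\Phi_d$ over all $d>1$ that divide $k_j$ and divide none of $k_1,\dots,k_{j-1}$. Then the posterior recovers all components at the minimax rate up to logarithms. Together with the constants, the kernels span the same space as under seasonal differencing.*

*Proof.* Every $k_j$th root of unity other than $1$ is a root of exactly one of $D_1,\dots,D_P$. Sequences with distinct frequencies are independent, so Theorem 1 applies. ∎

For periods $24$ and $168$ this gives $D_1=1+B+\dots+B^{23}$ and $D_2=1+B^{24}+\dots+B^{144}$. For pairwise coprime periods, such as $7$ and $365$, it gives the seasonal sums of Harvey (1989). This case is an exception to Corollary 1.2 of Cho and Matteson (2026), whose proof counts $k_j$ dimensions for a kernel that has $k_j-1$. Assigning each frequency to one component is a familiar device, and our contribution here is the guarantee.

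## 4 Posterior Allocation of Abrupt Changes

Under seasonal differencing the kernels are dependent, so no method can be right for every decomposition. A method may still be right for the decompositions that matter in practice. We now determine which ones the posterior chooses.

### 4.1 The Price of a Break

Fix $0<\varrho_1<\dots<\varrho_q<1$, and put $t_0=1$ and $t_\ell=\lfloor\varrho_\ell N\rfloor$. Suppose that

$$\mu_0(t)=\sum_{\ell=0}^q1\{t\ge t_\ell\}\Big(\gamma_\ell\frac{t-t_\ell}{N}+b_\ell(t)\Big), \tag{3}$$

with fixed $\gamma_\ell\in\mathbb R$ and $b_\ell\in\operatorname{span}(\mathbf 1)+\sum_jV_j$. The prior has no knowledge of the breaks.

An *allocation* at break $\ell\ge1$ is a vector $z=(z_0,(z_{j,r}))$ such that

$$b_\ell=z_0\mathbf 1+\sum_{j,r}z_{j,r}\,g_{j,r}.$$

Here $z_0$ is the jump given to the trend. A term is *used* if its coefficient is nonzero, and $z$ is *reduced* if its used terms are linearly independent. There are finitely many reduced allocations. Define the following constants.

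| | General $\alpha$ | Horseshoe |
|---|---|---|
| $c_{\rm seas}$ | $(3+\alpha)/2$ | $2$ |
| $c_{\rm jump}$ | $4+3\alpha$ | $7$ |
| $c_{\rm kink}$ | $1+\alpha/2$ | $3/2$ |

The *price* of $z$ is

$$\Gamma_\ell(z)=c_{\rm seas}\,\#\{(j,r):z_{j,r}\ne0\}+\begin{cases}c_{\rm jump},&z_0\ne0,\\ c_{\rm kink}-\tfrac16\,1\{z\text{ is discounted}\},&z_0=0,\ \gamma_\ell\ne0,\\ 0,&z_0=0,\ \gamma_\ell=0.\end{cases}$$

We call $z$ *discounted* if $z_0=0$, $\gamma_\ell\neq0$, and $\mathbf 1$ lies in the span of its used terms.

We treat the start of the series as break $0$. An allocation there represents $b_0$ using $F$, the $I_j$ and the $g_{j,r}$. Its price $\Gamma_0$ is $c_{\rm seas}$ times the number of used terms outside $F$. It is reduced if those terms together with all of $F$ are independent.

Every cheapest allocation is reduced. Otherwise a linear dependence would let us delete a priced term, which lowers the price because $c_{\rm seas}>1/6$ and $c_{\rm jump}>c_{\rm kink}$. Let $\Gamma_\ell^*$ be the minimum price at break $\ell$, and let $\Gamma^*=\sum_\ell\Gamma^*_\ell$.

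A full allocation $\mathbf z=(z^0,\dots,z^q)$ has price $\Gamma(\mathbf z)=\sum_\ell\Gamma_\ell(z^\ell)$. It defines a decomposition $X^{\mathbf z}$ of (3). The slopes and the multiples of the term $\mathbf 1$ go to the trend, each seasonal term goes to its own component, and the outliers are zero.

To read an allocation from a posterior draw, take a window $w=\lceil\log^AN\rceil$ and set, for $\ell\ge1$,

$$Z_0^\ell=T_{t_\ell+w}-T_{t_\ell-w},\qquad Z^\ell_{j,r}=\sum_{|u-t_\ell|\le w,\ u\equiv r\ (\mathrm{mod}\ k_j)}\omega_{j,u}.$$

**Theorem 2 (Selection by Price).** *Assume (3), and fix $A$ sufficiently large.*

1. *The marginal likelihood $p(y)$ satisfies*
$$\log\frac{p(y)}{p_0(y)}=\log\Omega_N-\Gamma^*\log N+O_P(\log\log N),\qquad \Omega_N=N^{-2-|F|/2}\prod_{j=0}^{P+1}\frac{N^{-\beta_j-1/\alpha}}{\kappa_j}.$$
2. *For each $\ell\ge1$, each reduced allocation $z$ at break $\ell$, and each sufficiently small fixed $\epsilon>0$,*
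$$\log\Pi(\|Z^\ell-z\|_\infty<\epsilon\mid y)=-\big(\Gamma_\ell(z)-\Gamma_\ell^*\big)\log N+O_P(\log\log N).$$
3. *For some $C$, the following event has posterior probability tending to one in $P_0$-probability. There is a cheapest full allocation $\mathbf z$ with*
$$\max_{\ell\ge1}\|Z^\ell-z^\ell\|_\infty\le N^{-1/4},\qquad\max_j\|X_j-X_j^{\mathbf z}\|\le\log^CN.$$
*If some $z^\ell$ is discounted, the last bound is replaced by $N^{1/6}\log^CN$.*

*Proof.* Every draw that fits the data contains a bounded set of large coefficients that realizes some reduced allocation. We bound the prior mass of such a set uniformly in all remaining coefficients, and construct an event of matching mass. Appendix A.4 gives the details. ∎

The horseshoe prices can be understood informally as follows. The data push the trend scale down to about $N^{-5/2}$ and the seasonal scales to about $N^{-3/2}$. A large innovation pays one factor of its scale and one factor for the accuracy that the data demand. A seasonal innovation therefore pays $N^{-3/2}N^{-1/2}=N^{-2}$. A jump needs two trend innovations, with the level accurate to $N^{-1/2}$ and the slope to $N^{-3/2}$, so it pays $N^{-5}N^{-2}=N^{-7}$.

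The discount arises because a kink has about $N^{2/3}$ plausible locations, instead of $N^{1/2}$, when seasonal terms can absorb the resulting offset. The same loss of precision occurs in threshold regression when continuity is not imposed (Hidalgo et al., 2019).

For the operators of Corollary 1.1, all allocations give the same decomposition and none is discounted. Part 3 then gives the parametric rate, up to logarithms, for every component in untruncated loss.

### 4.2 Consequences for Seasonal Differencing

In this subsection $D_j=1-B^{k_j}$, as in BASTION. We say that the trend *receives* $\nu$ at break $\ell$ if the posterior of $Z_0^\ell$ concentrates at $\nu$.

**Corollary 2.1 (Isolated level shift).** *Let $b_\ell=\nu\mathbf 1\ne0$ and $\gamma_\ell=0$. The trend receives $\nu$ if $k_1>(8+6\alpha)/(3+\alpha)$, and it receives $0$ if $k_1<(8+6\alpha)/(3+\alpha)$. Under the horseshoe, it receives the shift if and only if $k_1\ge4$. If in addition $P=1$, the losing attribution has posterior probability $N^{-|2k_1-7|+o_P(1)}$.*

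*Proof.* An allocation with $z_0\ne0$ costs at least $c_{\rm jump}$, with equality only when $z_0=\nu$ and no seasonal term is used. If $z_0=0$, the used residue classes must cover the integers. Each has density at most $1/k_1$, so at least $k_1$ are needed, and $k_1$ suffice. Compare $c_{\rm jump}$ with $k_1c_{\rm seas}$ and apply Theorem 2. ∎

The threshold lies between $8/3$ and $4$ for every $\alpha\in(0,2)$. Under the horseshoe, the posterior probability of the wrong attribution is of order $N^{-17}$ for monthly data and $N^{-1}$ for quarterly data, up to logarithms.

**Corollary 2.2 (Single seasonality).** *Let $P=1$, $\alpha=1$ and $\gamma_\ell=0$. The posterior of $Z^\ell_0$ concentrates on the set of $\nu$ that maximize*

$$\#\{1\le r\le k_1:b_\ell(r)=\nu\}+\tfrac72\,1\{\nu=0\}.$$

*Proof.* The allocation with $z_0=\nu$ costs $2\,\#\{r:b_\ell(r)\ne\nu\}+7\cdot1\{\nu\ne0\}$. ∎

The trend jump is thus decided by a plurality vote among the seasons, in which zero starts with three and a half votes. Suppose, for example, that a shock halves a monthly profile with twelve distinct positive values. Every month falls, but each falls by a different amount, so the trend receives nothing. This behavior is generic.

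**Corollary 2.3 (Simultaneous changes).** *Suppose that at break $\ell$ the true trend jumps by $\nu$, with any change of slope, and that each $S_j$ with $j$ in a nonempty set $\mathcal J$ changes by a $k_j$-periodic sequence $h_j$ of mean zero. For all periods, every $\alpha\in(0,2)$ and Lebesgue-almost every $(\nu,(h_j))$, the trend receives $0$. Equal-tailed credible intervals of any fixed level for $Z^\ell_0$ then have coverage tending to zero.*

*Proof.* The change $b_\ell$ ranges over $V_{\mathcal J}=\sum_{j\in\mathcal J}V_j$, of dimension $d$, say. Outside finitely many proper subspaces of $V_{\mathcal J}$, any set of terms whose span contains $b_\ell$ has a span containing $V_{\mathcal J}$. It therefore has at least $d$ members. An allocation with $z_0\ne0$ thus costs at least $c_{\rm jump}+(d-1)c_{\rm seas}$.

On the other hand, $V_{\mathcal J}$ has a basis of seasonal terms, which gives an allocation costing at most $d\,c_{\rm seas}+c_{\rm kink}$. This is cheaper, since $c_{\rm jump}-c_{\rm seas}-c_{\rm kink}=3/2+2\alpha>0$. By Theorem 2 the credible interval shrinks to $0$, while the true value tends to $\nu\ne0$. ∎

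Centering the fitted components does not repair this error. By part 3 of Theorem 2, the error in the trend is asymptotically a step function with a step of size $-\nu$ at the break.

## 5 Conclusion

We have determined how a fully Bayesian shrinkage posterior divides abrupt changes between trend and seasonality, together with the exact exponents of the posterior odds. Seasonal differencing handles isolated level shifts correctly from period four onward. At every period, it fails for almost all level shifts that coincide with a seasonal change. Giving each frequency to a single component removes the failure and yields nearly minimax recovery. The modified operators are banded, so the conditional Gaussian updates still take time linear in $N$.

The results are asymptotic and concern the exact posterior. They need not describe a short record or a finite run of a sampler, and Cho and Matteson's airline example does place the 2020 drop in the trend. We have assumed fixed periods and constant volatility, and Theorem 2 assumes a fixed number of breaks and no outliers in the true signal. Finding the prices under stochastic volatility, dependent local scales or smoothly drifting components remains open.

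---

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

Throughout, $N$ is large, and constants do not depend on $N$ or $s$. We write $a\preceq b$ if $a\le b\log^CN$ for some constant $C$. Intervals are sets of consecutive integers, and $\Delta T_t=T_t-T_{t-1}$. Let $K$ be the least common multiple of the periods. Let $W$ be the space of sums of a linear function and a $K$-periodic sequence. Put $\lambda_j=\sigma\tau_j$.

Given $\lambda_j=\lambda$, a shrunk coefficient $\omega$ has a symmetric density $p_\lambda$ that decreases in $|x|$. Integrating the normal density against (2) gives

$$c\lambda^\alpha|x|^{-1-\alpha}\le p_\lambda(x)\le C\lambda^\alpha|x|^{-1-\alpha}\log(e|x|/\lambda),\qquad|x|\ge\lambda. \tag{4}$$

Since $\alpha<2$, it follows that for $\delta\ge\lambda$,

$$E\min(\omega^2/\delta^2,1)\le C(\lambda/\delta)^\alpha\log(e\delta/\lambda). \tag{5}$$

For an event $\mathcal E$ about the parameter $\theta$, let $\Lambda(\mathcal E)=\int_{\mathcal E}(p_\theta/p_0)(y)\,d\Pi(\theta)$. The posterior is proportional to $\Lambda$. Let $Q$ be the joint measure of parameter and data under the prior.

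**Lemma 1.** *Each of the following holds with $P_0$-probability tending to one.*

*(a) If $P_0(G)\to1$, then $\Lambda(\mathcal E)\le Q(\theta\in\mathcal E,\,y\in G)\log N$.*

*(b) If $\|\mu-\mu_0\|\le C$ and $|\sigma-\sigma_0|\le N^{-1/2}$ on $\mathcal E$, then $\Lambda(\mathcal E)\ge\Pi(\mathcal E)/\log N$.*

*Proof.* By Fubini's theorem, $E_0[\Lambda(\mathcal E)1_G]=Q(\theta\in\mathcal E,y\in G)$, and Markov's inequality gives (a). In (b), $\log(p_\theta/p_0)$ has bounded mean and variance under $P_0$, uniformly on $\mathcal E$. Its average under $\Pi(\cdot\mid\mathcal E)$ is therefore $O_P(1)$, and Jensen's inequality applies. ∎

**Lemma 2.** *Let $J$ be an interval with midpoint $t_J$ and $|J|\ge2K$. If $v(t)=\gamma(t-t_J)+h(t)$ with $h$ $K$-periodic, then $\sum_{t\in J}v(t)^2\asymp|J|^3\gamma^2+|J|\,\|h\|_\infty^2$.*

*Proof.* The upper bound is immediate. Let $d$ be the largest multiple of $K$ not exceeding $|J|/2$, so that $d\ge|J|/4$. We have $v(t+d)-v(t)=\gamma d$ for at least $|J|/2$ pairs in $J$. This bounds $|J|^3\gamma^2$ by a multiple of the left side. The triangle inequality then bounds the term in $h$. ∎

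Given $n$ and $L$, put $\delta_j=Ln^{-\beta_j}$. Call an interval $J$ *$(n,L)$-calm* if:

- $|J|\le n$;
- for each $j\le P$, all partial sums of the $\omega_{j,u}$, started at the left end of $J$ and restricted to one residue class modulo $K$, have modulus at most $\delta_j$;
- $\sum_{u\in J}\omega_{P+1,u}^2\le L^2$.

Innovations that are undefined count as zero. On a calm interval $J$, the contribution $r_j=\sum_{u\in J}\omega_{j,u}a_{j,u}$ satisfies

$$\sum_{t\in J}r_j(t)^2\le CL^2,\qquad\max_J|r_j|\le CLn^{-1/2}\ \ (j\le P),\qquad\max_J|\Delta r_0|\le CLn^{-3/2}. \tag{6}$$

Call an array of shrunk coefficients *$L$-small* if $[1,N]$ is $(N,L)$-calm and the coefficients of the $I_j$ have modulus at most $LN^{-1/2}$.

**Lemma 3.** *Let $n\le N$ and $1/N\le\chi\le1$, and suppose that $\lambda_j\le\chi Ln^{-\beta_j-1/\alpha}$ for all $j$. Given $\sigma$ and $\tau$, a fixed interval of length $n$ fails to be $(n,L)$-calm with probability at most $C\chi^\alpha\log N$. For $n=N$, the same bound applies to failure of $L$-smallness. Both bounds persist if a fixed set of coefficients is replaced by zero.*

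*Proof.* Let $\psi_j=E\min(\omega_{j,u}^2/\delta_j^2,1)$. This increases in $\lambda_j$, so (5) gives $n\psi_j\le C\chi^\alpha\log N$. Each coefficient exceeds $\delta_j$ in modulus with probability at most $\psi_j$. After truncation at $\delta_j$, the innovations are centered with total variance at most $n\psi_j\delta_j^2$. Apply Kolmogorov's maximal inequality in each residue class, and Markov's inequality for the outliers. ∎

We write $\chi_N=(\log N)^{-2/\alpha}$, for which the bound in Lemma 3 tends to zero.

### A.2 Localization

Let $X^0\in\Theta(s)$ with $1\le s\le N/\log^3N$. Set

$$M=\lceil s\log^2N\rceil,\qquad n=3K\lfloor N/(3KM)\rfloor,\qquad L=\chi_N^{-1}\log N.$$

Then $n\to\infty$ and $M\le N/n\le2M$.

Define *cut points* recursively, starting from $0$. After $a$, the next cut point is the first $b>a$ for which $(a,b]$ is not $(n,L)$-calm. The intervals strictly between consecutive cut points are called *gaps*, and they are calm.

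On a gap, let $\bar X_j=X_j-r_j$, with $r_j$ as in (6). At a cut point, let $\bar X_j=X_j$. On each gap, $\bar X_0$ is affine, $\bar X_j$ agrees with a member of $V_j$, and $\bar X_{P+1}=0$. Put $\bar\mu=\sum_j\bar X_j$.

**Proposition 1.** *There are a data event $G$ with $P_0(G)\to1$ and a parameter event $\mathcal R$ with $Q(\theta\notin\mathcal R,\,y\in G)\le e^{-cM}$, such that on $\mathcal R$:*

*(a) $\lambda_j\le n^{-\beta_j-1/\alpha}\log N$ for all $j$;*

*(b) there are at most $20M$ cut points in $[1,N]$;*

*(c) $\|X_j-\bar X_j\|^2$, $\|\bar\mu-\mu_0\|^2$ and $\|\mu-\mu_0\|^2$ are all $\preceq s$;*

*(d) $|\sigma-\sigma_0|\preceq\sqrt{s/N}$.*

*Proof.* Call a vector *simple* if $[1,N]$ splits into at most $50M$ intervals on each of which it agrees with a member of $W$. Let $\|v\|_*$ be the supremum of $\langle v,\phi\rangle$ over simple unit vectors $\phi$. Simple vectors lie in at most $N^{50M}$ subspaces of dimension at most $50M(K+1)$. A chi-square tail bound and a union bound give $\|\varepsilon\|_*^2\le CM\log N$ outside probability $e^{-M}$. Hence the event

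$$G=\Big\{\|y-\mu_0\|_*^2\le C\sigma_0^2M\log N,\quad\big|\,\|y-\mu_0\|-\sigma_0\sqrt N\,\big|\le\log N,\quad\|y\|\ge1\Big\}$$

has $P_0(G)\to1$ uniformly.

*Extreme noise levels.* The set $G$ lies in a ball of radius $2\sigma_0\sqrt N$, so its probability given $\mu$ and $\sigma$ is at most $(C/\sigma)^N$. For a large constant $C_1$, the region $\sigma>C_1$ therefore contributes at most $e^{-N}$.

Next put $c'=\min(\alpha,1)/2$. The conditional law of $y/\sigma$ does not depend on $\sigma$, and $E\|y/\sigma\|^{c'}\le N^C$. Thus $Q(\|y\|\ge1\mid\sigma)\le N^C\sigma^{c'}$, and the region $\sigma<e^{-M}$ contributes at most $e^{-cM}$.

The remaining values of $\sigma$ have prior mass $O(M)$. In particular, the posterior is proper almost surely on $G$. It now suffices to prove bounds of order $e^{-cM}$ conditionally on $\tau$ and on $\sigma\le C_1$. Outside conditional probability $e^{-M}$, the event $y\in G$ implies

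$$\|\mu-\mu_0\|_*^2\le CM\log N. \tag{7}$$

*Large global scales.* Suppose that (a) fails for component $j$. Take $M$ disjoint blocks of length $n$.

If $j\le P$, consider the vector that equals $1,-2,1$ on the multiples of $K$ in the three thirds of a block and vanishes elsewhere. Let $\phi$ be its normalization. It is orthogonal to $W$, hence to $X_j^{\rm init}$ and to every $a_{j,u}$ with $u$ outside the block. Call $u$ *eligible* if it is a multiple of $K$ in the first half of the last third. For such $u$, direct summation gives $\langle\phi,a_{j,u}\rangle\ge cn^{\beta_j}$, using $g_j(0)=1$ in the seasonal case. If $j=P+1$, every $u$ in the block is eligible, and the same bound holds with $\phi=a_{P+1,u}$.

Each block has at least $cn$ eligible times. By (2), with probability bounded away from zero, one of them has local scale at least $n^{1/\alpha}$. The blocks are independent. Outside probability $e^{-cM}$, at least $M'=\lceil c_1M\rceil$ blocks have this property, for some $c_1>0$.

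Condition on the local scales, the initial parts and the other components, and choose the corresponding $\phi_1,\dots,\phi_{M'}$. The variables $\langle\phi_i,\mu-\mu_0\rangle$ are independent normals with standard deviations at least $c\log N$. The $\phi_i$ are orthonormal and their linear combinations are simple. So (7) confines these variables to a ball of radius $C\sqrt{M'\log N}$. Bounding the density by its maximum, this has probability at most $(C/\sqrt{\log N})^{M'}\le e^{-M}$.

*Small global scales.* Suppose that (a) holds. The cut points are stopping times. By Lemma 3, given the past, each step between cut points has length $n+1$ with probability at least $1/2$. At most $2M$ such steps fit in $[1,N]$. A binomial tail bound gives (b) outside probability $e^{-cM}$.

By (b) and (6), $\|X_j-\bar X_j\|^2\le CML^2\preceq s$. Splitting off the cut points and the true innovation times as singletons produces at most $2(20M+s)+1\le50M$ intervals. Hence $\bar\mu-\mu_0$ is simple, and (7) gives

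$$\|\bar\mu-\mu_0\|=\|\bar\mu-\mu_0\|_*\le\|\mu-\mu_0\|_*+\|\mu-\bar\mu\|\preceq\sqrt s.$$

This proves (c). Finally, $\|y-\mu\|=\sigma\|\varepsilon\|$, and $|\,\|\varepsilon\|-\sqrt N|\le\sqrt M$ outside probability $e^{-cM}$. Together with (c) and the definition of $G$, this gives (d). ∎

### A.3 Proof of Theorem 1

**Part 1.** After constants are moved from the initial seasonal parts to the trend, $\mu_0$ has a representation in the prior's coefficients with at most $s+C$ nonzero entries, each bounded by $N^C$.

Consider the event that $|\sigma-\sigma_0|\le N^{-1/2}$, that every $\tau_j\in[N^{-C_2},2N^{-C_2}]$, and that every coefficient is within $N^{-4}$ of its value in this representation. For large $C_2$, the shrunk coefficients with target zero all comply with conditional probability tending to one. Each remaining coefficient complies with probability at least $N^{-C}$, by (4) and monotonicity of the densities.

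The event therefore has mass at least $e^{-Cs\log N}$, and on it $\|\mu-\mu_0\|\le1$. Since $M\ge s\log^2N$, Lemma 1 and Proposition 1 give $E_0\Pi(\mathcal R^c\mid y)\to0$ uniformly. Now apply (c).

**Part 2.** Work on $\mathcal R$, with the partition into at most $50M$ intervals used above. On an interval $J$ with $|J|\ge2K$, the difference $\bar X_j-X_j^0$ is affine for $j=0$, lies in $V_j$ for $1\le j\le P$, and vanishes for $j=P+1$.

By independence of the spaces, the constant and the seasonal parts of a periodic sequence in their sum are bounded by a multiple of its norm. Lemma 2 then gives

$$\sum_j\sum_{t\in J}(\bar X_{j,t}-X^0_{j,t})^2\le C\sum_{t\in J}(\bar\mu_t-\mu_{0,t})^2.$$

The shorter intervals contain $O(M)$ times in total, and each time adds at most $P+2$ to the loss. Summing and using (c) gives $\mathcal L\preceq s$.

**Part 3.** Let $\zeta_1,\dots,\zeta_s$ be independent and uniform on $\{0,1\}$, with everything else zero. Each of these $s$ entries has Bayes risk at least a positive constant. Their total loss is at most $s$, so it exceeds $cs$ with probability at least $c$.

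If the spaces are dependent, choose a constant sequence $h_0$ and $h_j\in V_j$, not all zero, with $\sum_{j=0}^P h_j=0$. The decomposition $X_{j,t}=h_j(t)1\{t>N/2\}$ has a bounded number of nonzero innovations. It gives the same data law as the zero decomposition, and the loss between the two is of order $N$. Since $\sqrt{\mathcal L}$ is a metric, the claim follows. ∎

### A.4 Proof of Theorem 2

Under (3), $\mu_0$ has a decomposition in $\Theta(s)$ for a constant $s$. Thus $M\asymp\log^2N$ and $N\preceq n$, and the exceptional mass in Proposition 1 is smaller than every power of $1/N$. Put $\lambda_j^*=N^{-\beta_j-1/\alpha}$.

A *witness set* for a reduced full allocation $\mathbf z$ consists of the following distinct shrunk coefficients, for each break $\ell$.

- For each used $g_{j,r}$, an innovation $\omega_{j,u}$ of modulus at least $w^{-3}$, with $u\equiv r\pmod{k_j}$ and $|u-t_\ell|\le2w$.
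- If $\ell=0$, the coefficient of each used member of $I_j$, which must have modulus at least $w^{-3}$.
- If $\ell\ge1$ and $z_0^\ell\ne0$, two trend innovations of modulus at least $w^{-3}$ within $2w$ of $t_\ell$. These are the *jump witnesses*.
- If $\ell\ge1$, $z_0^\ell=0$ and $\gamma_\ell\ne0$, one trend innovation of modulus at least $1/(wN)$ within $wN^{2/3}$ of $t_\ell$. This is the *kink witness*.

The first two kinds are *seasonal witnesses*. The set is *tight* if its seasonal and jump innovations lie at distance less than $w$ from their breaks.

#### Step 1: Existence of witnesses

**Lemma 4.** *On $\mathcal R$, some reduced full allocation has a tight witness set. If also $\|Z^\ell-z\|_\infty<\epsilon$ for a reduced $z$ and small $\epsilon$, then some reduced full allocation with $z^\ell=z$ has a witness set.*

*Proof.* Choose $H=\log^CN$, with $C$ large and independent of $A$, and then choose $A$ so that $w\ge H^3$. On $\mathcal R$ there are at most $H$ cut points, and $\|\mu-\mu_0\|\le H$.

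Take an interval of length $U\in[w/2,N^{3/4}]$ that lies within one segment of (3). It contains a piece of a gap of length $\succeq U$. Apply Lemma 2 to $\bar\mu-\mu_0$ on that piece, and then use (6). We find $K$ consecutive times in the gap, the first divisible by $K$, at which

$$\Big|T_t+\sum_jS_{j,t}-\mu_0(t)\Big|\le HU^{-1/2},\qquad|\Delta T_t-\text{true slope}|\le HU^{-3/2}. \tag{8}$$

Fix $\ell\ge1$. Choose such runs inside $(t_\ell-w,t_\ell)$ and $(t_\ell,t_\ell+w)$, starting at $t^-$ and $t^+$. On them the first error in (8) is $o(1)$, and $\Delta T_t=o(1/w)$.

Let $Z_0'=T_{t^+}-T_{t^-}$, and let $Z'_{j,r}$ be the sum of the $\omega_{j,u}$ over $t^-<u\le t^+$ with $u\equiv r\pmod{k_j}$. Compare the signal at $t^++i$ and $t^-+i$ for $0\le i<K$. The seasonal innovations inside the two runs are $o(1)$, so

$$Z_0'\mathbf 1+\sum_{j,r}Z'_{j,r}g_{j,r}=b_\ell+o(1).$$

For a constant $\epsilon_0>0$, keep only the terms whose coefficients have modulus at least $\epsilon_0$. Then $b_\ell$ is within $C\epsilon_0+o(1)$ of their span. Only finitely many spans are possible, so for small $\epsilon_0$ it lies in that span. Passing to an independent subfamily gives a reduced allocation $z^\ell$, each of whose used terms has $|Z'|\ge\epsilon_0$.

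The pigeonhole principle now supplies the seasonal witnesses. If $z_0^\ell\ne0$, some $t\in(t^-,t^+]$ has $|\Delta T_t|\ge\epsilon_0/(2w)$, while $\Delta T_{t^\pm}=o(1/w)$. Each of $(t^-,t]$ and $(t,t^+]$ therefore contains a trend innovation of modulus at least $c/w^2\ge w^{-3}$. These are the jump witnesses.

If $\gamma_\ell\ne0$, apply (8) on both sides of $t_\ell$ with $U=\lfloor wN^{2/3}\rfloor$. The slope errors are $o(1/N)$, so the trend innovations between the two runs sum to $(\gamma_\ell+o(1))/N$. The gaps contribute $\preceq N^{-3/2}$ to this sum. Some cut point thus carries an innovation of modulus at least $|\gamma_\ell|/(2HN)\ge1/(wN)$. It serves as the kink witness when one is required.

For $\ell=0$, use a single run in $(1,w]$, starting at $t^+$. On it, (8) expresses $b_0+o(1)$ as $T_{t^+}\mathbf 1$, plus the initial seasonal parts, plus the $g_{j,r}$ multiplied by the accumulated innovations. The same argument, applied modulo $\operatorname{span}F$, gives $z^0$ and its witnesses.

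For the last claim, take $\epsilon$ below half the smallest nonzero modulus of an entry of $z$. Each used term then has $|Z^\ell|\ge\epsilon$. Repeat the pigeonhole arguments at break $\ell$, with the two runs placed in $[t_\ell-2w,t_\ell-w)$ and $(t_\ell+w,t_\ell+2w]$. ∎

#### Step 2: Upper bound on prior mass

Let $\mathcal R(\mathbf z)$ be the part of $\mathcal R$ on which $\mathbf z$ has a witness set. Let $\mathcal R_\rho(\mathbf z)$ be the part on which, for some witness set, the array obtained by replacing the witnesses by zero is not $\rho$-small.

**Lemma 5.** *For reduced $\mathbf z$ and $\rho=\log^{A'}N$ with $A'\ge1$,*

$$\Pi(\mathcal R(\mathbf z))\preceq\Omega_NN^{-\Gamma(\mathbf z)},\qquad\Pi(\mathcal R_\rho(\mathbf z))\preceq\rho^{-\alpha}\Omega_NN^{-\Gamma(\mathbf z)}.$$

*The hidden powers of $\log N$ do not depend on $A'$.*

*Proof.* The values of $(\sigma,\tau)$ allowed by Proposition 1(a,d) have prior mass

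$$\preceq N^{-1/2}\prod_j(\lambda_j^*/\kappa_j). \tag{9}$$

Fix such values. Let $\omega$ be the array of shrunk coefficients, and let $\mu(\omega)$ be its contribution to $\mu$. For a choice $\mathbf u$ of witness positions, let $\omega^{\mathbf u}$ be $\omega$ with those entries replaced by zero. Let $e=e(\mathbf u,x,\vartheta)$ be the contribution of witness values $x$ and free coefficients $\vartheta$. By a union bound and independence,

$$\Pi(\mathcal R(\mathbf z)\mid\sigma,\tau)\le\sum_{\mathbf u}E\int1\{\|\mu(\omega^{\mathbf u})+e-\mu_0\|\le H\}\,\Pi(dx,d\vartheta\mid\sigma,\tau).$$

Here and below, $x$ ranges over values that meet the size requirements for witnesses.

The inner integral is independent of the entries of $\omega$ at $\mathbf u$. With probability at least $1/2$, each of these entries has modulus at most the corresponding $N^{-\beta_j}$. In that case $\|\mu(\omega)-\mu(\omega^{\mathbf u})\|\le C$. At the cost of a factor $2$, we may therefore replace $\omega^{\mathbf u}$ by $\omega$ and $H$ by $2H$. The array $\omega$ does not depend on $\mathbf u$, so the sum can be moved inside the expectation. This gives

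$$\Pi(\mathcal R(\mathbf z)\mid\sigma,\tau)\le2\Upsilon,\qquad\Upsilon=\sup_{v\in\mathbb R^N}\sum_{\mathbf u}\int1\{\|e-v\|\le2H\}\,\Pi(dx,d\vartheta\mid\sigma,\tau).$$

In the same replacement, if $\omega^{\mathbf u}$ is not $\rho$-small, then $\omega$ is not $(\rho/2)$-small. Since $\lambda_j\preceq\lambda_j^*$, Lemma 3 gives $\Pi(\mathcal R_\rho(\mathbf z)\mid\sigma,\tau)\preceq\rho^{-\alpha}\Upsilon$.

It remains to bound $\Upsilon$. After the last witness at break $\ell$, the contribution of that break to $e$ has the form $\gamma'_\ell(t-t_\ell)/N+b'_\ell(t)$ with $b'_\ell$ periodic. The free coefficients are counted with break $0$. Any two vectors $e$ within $2H$ of $v$ differ by at most $4H$. Apply Lemma 2 successively on the middle thirds of the segments. It follows that

$$\text{each pair }(\gamma'_\ell,b'_\ell)\text{ lies in a ball of radius }\preceq N^{-1/2}\text{ whose center depends only on }v. \tag{10}$$

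These constraints involve disjoint sets of variables, so the resulting bound factors over the breaks.

By (4), the prior density of a witness is $\preceq N^{-1-\alpha/2}$ for a seasonal witness, $\preceq N^{-1-3\alpha/2}$ for a jump witness, and $\preceq N^{-\alpha/2}$ for a kink witness. Seasonal and jump witnesses have $\preceq1$ possible positions. Consider a break with $m$ seasonal witnesses.

*No trend witness, $\ell\ge1$.* The used terms are independent, so (10) confines the witness values to volume $\preceq N^{-m/2}$. The factor is $\preceq N^{-m(1+\alpha/2)}N^{-m/2}=N^{-mc_{\rm seas}}$.

*Jump.* Let the jump witnesses have values $x,x'$ at positions $u\ne u'$. Then $\gamma_\ell'=N(x+x')$, and they add the constant $\nu=x(t_\ell-u+1)+x'(t_\ell-u'+1)$ to $b_\ell'$. The map $(x,x')\mapsto(x+x',\nu)$ has determinant of modulus $|u-u'|\ge1$. Since $\mathbf 1$ and the used seasonal terms are independent, the allowed volume is $\preceq N^{-3/2}N^{-(m+1)/2}$. The factor is

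$$\preceq N^{-2-3\alpha}N^{-2}N^{-mc_{\rm seas}}=N^{-c_{\rm jump}-mc_{\rm seas}}.$$

*Kink.* Let the kink witness have value $x$ at position $u$. Then $\gamma'_\ell=Nx$, so $x$ lies in an interval of length $\preceq N^{-3/2}$. Given $x$ and $u$, the seasonal witnesses contribute $\preceq N^{-mc_{\rm seas}}$.

The kink adds the constant $\nu=x(t_\ell-u+1)$ to $b'_\ell$. If $z^\ell$ is not discounted, (10) confines $\nu$ to an interval of length $\preceq N^{-1/2}$. Since $|x|\ge1/(wN)$, each $x$ then allows $\preceq N^{1/2}$ positions $u$. If $z^\ell$ is discounted, there are $\preceq N^{2/3}$ positions by the definition of a kink witness. The kink thus contributes $\preceq N^{-\alpha/2}N^{-3/2}N^{1/2}=N^{-c_{\rm kink}}$ in the first case and $\preceq N^{-c_{\rm kink}+1/6}$ in the second.

*Start.* Since $z^0$ is reduced, (10) confines $T_1$, each coefficient of an $F_j$, and each witness value to an interval of length $\preceq N^{-1/2}$. Given $T_1$, it confines $T_2$ to an interval of length $\preceq N^{-3/2}$. The horseshoe density has only a logarithmic pole, so an interval of length $\delta\ge N^{-2}$ has probability $\preceq\delta$. The factor is $\preceq N^{-(|F|+3)/2}N^{-mc_{\rm seas}}$.

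Multiplying gives $\Upsilon\preceq N^{-(|F|+3)/2}N^{-\Gamma(\mathbf z)}$. Together with (9), this proves the lemma. ∎

#### Step 3: Lower bound on prior mass

**Lemma 6.** *For each reduced $\mathbf z$ there is an event $\mathcal E(\mathbf z)$ with $\Pi(\mathcal E(\mathbf z))\succeq\Omega_NN^{-\Gamma(\mathbf z)}$, on which $|\sigma-\sigma_0|\le N^{-1/2}$, $\|\mu-\mu_0\|\le C$, and $Z^\ell=z^\ell+o(1)$ for all $\ell\ge1$.*

*Proof.* Require $|\sigma-\sigma_0|\le N^{-1/2}$ and $\sigma_0\tau_j/(\chi_N\lambda_j^*)\in[1/4,1/2]$. Since $\lambda_j^*\le\kappa_j$, this has mass $\succeq N^{-1/2}\prod_j(\lambda_j^*/\kappa_j)$. Impose the following further conditions.

- The value $T_1$ and the coefficients of the $F_j$ are within $N^{-1/2}$ of their values in $z^0$, and $|T_2-T_1-\gamma_0/N|\le N^{-3/2}$. This has probability at least $cN^{-(|F|+3)/2}$.
- Each seasonal witness is within $N^{-1/2}$ of its value in $z^\ell$. A witness for $g_{j,r}$ is placed at the first available time $u\ge t_\ell$ in its residue class. By (4), each such condition has probability $\succeq N^{-c_{\rm seas}}$.
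- Jump witnesses $x,x'$ are placed at $t_\ell$ and $t_\ell+1$, with $|x-z_0^\ell|\le N^{-1/2}$ and $|x+x'-\gamma_\ell/N|\le N^{-3/2}$. They contribute $x+(x+x')(t-t_\ell)$ for $t\ge t_\ell$. This has probability $\succeq N^{-c_{\rm jump}}$.
- A kink witness satisfies $|x-\gamma_\ell/N|\le N^{-3/2}$, which has probability $\succeq N^{-\alpha/2-3/2}$ at each position $u$. If $z^\ell$ is not discounted, we allow every $u$ with $|u-t_\ell|\le N^{1/2}$. The resulting error is $O(N^{-1/2})$ at all times.
- If $z^\ell$ is discounted, we allow every $u$ with $|u-t_\ell|\le N^{2/3}$. The offset $\nu=x(t_\ell-u+1)$ is then $O(N^{-1/3})$. Since the used terms span $\mathbf 1$, we shift the targets of the seasonal witnesses by $O(N^{-1/3})$ to cancel it. The additional error is $O(N^{-1/3})$ on $O(N^{2/3})$ times, so it has bounded norm.
- The array with the witnesses replaced by zero is $1$-small. By Lemma 3, this has probability tending to one.

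Different kink positions give disjoint events, because all trend innovations other than witnesses have modulus at most $2N^{-3/2}$. Summing over the positions gives the claimed mass.

Apart from the error of bounded norm in the discounted case, $T+\sum_jS_j-\mu_0$ is $O(1)$ at $O(1)$ times and $O(N^{-1/2})$ elsewhere. Also $\|\zeta\|\le1$. Hence $\|\mu-\mu_0\|\le C$. The claim about $Z^\ell$ follows from the witness values, $1$-smallness and (6). ∎

#### Step 4: Completion of the proof

By Lemma 4, the finitely many events $\mathcal R(\mathbf z)$ cover $\mathcal R$. Lemma 1(a), Proposition 1 and Lemma 5 give $p(y)/p_0(y)\preceq\Omega_NN^{-\Gamma^*}$ with probability tending to one. Lemma 1(b) and Lemma 6, applied to a cheapest $\mathbf z$, give the reverse bound. This proves part 1.

The part of $\mathcal R$ on which $\|Z^\ell-z\|_\infty<\epsilon$ is covered by the $\mathcal R(\mathbf z)$ with $z^\ell=z$. Conversely, the event $\|Z^\ell-z\|_\infty<\epsilon$ contains $\mathcal E(\mathbf z)$ for each such $\mathbf z$. The least price among these allocations is $\Gamma^*+\Gamma_\ell(z)-\Gamma^*_\ell$. The same two bounds, divided by those of part 1, prove part 2.

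For part 3, the events $\mathcal R(\mathbf z)$ with $\Gamma(\mathbf z)>\Gamma^*$ have vanishing posterior probability. So do all the events $\mathcal R_\rho(\mathbf z)$, once $A'$ is large enough. With posterior probability tending to one, therefore, $\mathcal R$ holds, some cheapest $\mathbf z$ has a tight witness set, and the other shrunk coefficients form a $\rho$-small array.

That array contributes norm $\preceq1$ to each component and $\preceq N^{-1/2}$ to each $Z^\ell$. Hence $\|e-\mu_0\|\preceq1$. By Lemma 2, each $(\gamma'_\ell,b'_\ell)$ is within $\preceq N^{-1/2}$ of $(\gamma_\ell,b_\ell)$.

Suppose first that $z^\ell$ is not discounted. By linear independence, the seasonal witness values and the trend constant $\nu$ are within $\preceq N^{-1/2}$ of their values in $z^\ell$. At $\ell=0$, the same holds for the coefficients of $F$. Jump witnesses are bounded, because

$$x(u'-u)=\nu-(x+x')(t_\ell-u'+1).$$

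The contribution of a kink witness differs from $\gamma_\ell(t-t_\ell)_+/N$ by at most $|Nx-\gamma_\ell|+|\nu|$ at all times. So the error that break $\ell$ contributes to each component is $\preceq1$ within distance $w$ of $t_\ell$ and $\preceq N^{-1/2}$ elsewhere. Its norm is $\preceq1$.

If $z^\ell$ is discounted, then $|x|\le C/N$ and $|u-t_\ell|\le wN^{2/3}$ give $|\nu|\preceq N^{-1/3}$. The same argument applies with $N^{-1/3}$ in place of $N^{-1/2}$, and the error has norm $\preceq N^{1/6}$.

Finally, tightness places the seasonal and jump witnesses inside the window that defines $Z^\ell$. Hence $\|Z^\ell-z^\ell\|_\infty\preceq N^{-1/3}$ in all cases. This proves part 3. ∎
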